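# The Selection Boundary of Thresholded Partial Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The thresholded partial correlation (TPC) procedure of Li, Liu and Lou (2017) selects $d$ active predictors out of $p$ in an elliptical linear model. Its consistency theory requires light tails and $d\log p$ of smaller order than $n^{1/5}$. This paper studies two questions: (a) where the consistency of the TPC really ends, and (b) whether light tails are needed. For (a), we show under tail and sparsity conditions that the TPC has the sharp threshold $nc_n^2=2(1+\kappa)(1+\sqrt d)^2\log p$, where $c_n$ bounds the partial correlations of the active predictors from below and $\kappa$ is the kurtosis. Above the threshold the TPC is uniformly consistent, with a significance level that does not involve $c_n$, $d$ or $\kappa$. Below it the worst-case error probability tends to one at every level up to $1/2$. For (b), we show that $\nu>2$ moments suffice for exponentially many predictors, and we find the optimal exponent of growth for sufficiently sparse models. Both answers follow from a sufficient condition and a necessary condition that depend on the elliptical distribution only through two statistics of its radii.

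**Keywords and phrases:** Elliptical distribution; heavy tails; model selection consistency; partial correlation; phase transition; ultrahigh dimensional linear model.

## 1. Introduction

Most variable selection methods for high dimensional linear models minimize a penalized loss, as the LASSO (Tibshirani, 1996) and the SCAD (Fan and Li, 2001) do. A different route is to test partial correlations. The PC-simple algorithm of Bühlmann, Kalisch and Maathuis (2010) discards a predictor once its partial correlation with the response, given some of the remaining predictors, is insignificant. Li, Liu and Lou (2017) adjusted these tests for the kurtosis of an elliptical distribution and obtained the thresholded partial correlation (TPC) procedure. Liu, Lou and Li (2018) carried it over to partially linear models.

To describe what is known, let $\log p=O(n^\xi)$, let there be $d=O(n^b)$ active predictors, and let the nonzero partial correlations be at least $c_n=n^{-\gamma}$. Theorem 2 of Li, Liu and Lou (2017) asserts consistency of the TPC for $\xi+b<1/5$ under sub-Gaussian tails. For normal data, Bühlmann, Kalisch and Maathuis (2010) treat polynomial $p$ and $b+2\gamma<1$. Their argument goes back to Kalisch and Bühlmann (2007), and shows that a normal sample of order $(d\log p+\log n)/c_n^2$ suffices; see also Amini, Aragam and Zhou (2022, Example 12). Among related algorithms, the rank PC algorithm of Harris and Drton (2013) is consistent for well conditioned Gaussian copulas when $\xi+2b+2\gamma<1$. Sondhi and Shojaie (2019) treat sub-Gaussian data with conditioning sets of bounded size. All of these are sufficient conditions.

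Two issues remain. The first is the location of the true boundary. The factor $d\log p$ comes from a union bound over all conditioning sets, whereas the algorithm only conditions on predictors that have survived earlier tests. It is therefore unclear whether even this order is necessary. The second issue is the tail condition, which excludes the multivariate $t$ distribution, a principal reason for using elliptical models.

For the first issue, we prove that for light-tailed sparse models the boundary is
$$nc_n^2=2(1+\kappa)(1+\sqrt d)^2\log p. \tag{1.1}$$
To our knowledge, the constant and the necessity are new even for normal data. For the second, we prove that with $\nu>2$ moments the unmodified TPC is consistent when
$$\xi+b<\min\{1-2\gamma,\ 1-\gamma-2/\nu\}. \tag{1.2}$$
For the $t_\nu$ distribution and $3b<2\gamma$, the right side cannot be increased. The consistency results need no eigenvalue condition, no upper bound on partial correlations, and no lower bound on the partial correlations of inactive predictors.

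Several ingredients are borrowed. Treating the radii of elliptical data as fixed weights is familiar from random matrix theory (El Karoui, 2009). The fact that one separating test controls a false inclusion underlies work on error rates of the PC algorithm (Strobl, Spirtes and Visweswaran, 2016). Boundaries given by a sum of two square roots are typical of exact recovery by thresholding (Gao and Stoev, 2020). Our counterexamples exploit spurious correlation of the kind studied by Fan, Shao and Zhou (2018). The additional difficulty here is that the spurious predictors must survive every earlier step, and must then move a test statistic into a narrow acceptance region.

Section 2 states the general sufficient and necessary conditions. Section 3 evaluates them for light and heavy tails, and Section 4 concludes. The proofs are in the Appendix.

## 2. Selection boundary of the TPC approach

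### 2.1 Elliptical linear model and its radial weights

Let $q=p+1$. An independent and identically distributed (iid) elliptical sample can be written as
$$(\mathbf x_i^T,y_i)^T=\boldsymbol\mu+R_i\Sigma^{1/2}\mathbf u_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $\mathbf u_i$ is uniform on the sphere of radius $\sqrt q$ in $\mathbb R^q$ and $R_i\ge0$ is independent of $\mathbf u_i$ (Fang, Kotz and Ng, 1990). The dimension, the positive definite matrix $\Sigma$ and the law of $R_i$ may depend on $n$.

The coefficient vector of the regression of $y$ on $\mathbf x$ is $\boldsymbol\beta=\Sigma_{xx}^{-1}\Sigma_{xy}$, and the active set is $\mathcal A=\{j:\beta_j\neq0\}$. For $j\notin\mathcal S$, let $\rho(y,x_j|x_{\mathcal S})$ be the partial correlation computed from $\Sigma$. Let $\hat\rho(y,x_j|x_{\mathcal S})$ be the one computed from the centered sample covariance matrix.

The tails enter through
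$$w_i=\frac{R_i^2}{\sum_{l}R_l^2},\qquad v=\sum_{i}w_i^2,\qquad m=\max_i w_i. \tag{2.2}$$
If all radii vanish, put $v=m=1$. We always have $1/n\le v\le m$. With $L=\log p$ and $d=|\mathcal A|$, define
$$G_n=(1+\sqrt d)\sqrt{2vL},\qquad H_n=dmL,\qquad B_n=\max(G_n,H_n). \tag{2.3}$$

### 2.2 The variable selection algorithm

For a deterministic level $\alpha_n\in(0,1/2]$, let $z_n=\Phi^{-1}(1-\alpha_n/2)$. The TPC uses the thresholds
$$T_s=\tanh\Big(z_n\sqrt{\frac{1+\hat\kappa}{n-1-s}}\Big),\qquad 
1+\hat\kappa=\frac1p\sum_{j=1}^p\frac{n\sum_i(x_{ij}-\bar x_j)^4}{3\{\sum_i(x_{ij}-\bar x_j)^2\}^2}. \tag{2.4}$$

**Algorithm 1** (Li, Liu and Lou, 2017). Start from $\hat{\mathcal A}^{[0]}=\{1,\dots,p\}$. At step $k=1,2,\dots$, let $\hat{\mathcal A}^{[k]}$ consist of those $j\in\hat{\mathcal A}^{[k-1]}$ for which
$$|\hat\rho(y,x_j|x_{\mathcal S})|>T_{k-1}\quad\text{for all }\mathcal S\subseteq\hat{\mathcal A}^{[k-1]}\setminus\{j\}\text{ with }|\mathcal S|=k-1.$$
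Stop at the first $k$ with $|\hat{\mathcal A}^{[k]}|\le k$, and return $\hat{\mathcal A}=\hat{\mathcal A}^{[k]}$.

If a test is undefined, any convention that never restores a deleted predictor may be used.

### 2.3 Theoretical properties

We use the following conditions. The third is needed only for necessity.

- **(C1)** $p\to\infty$, $1\le d=o(p)$, and $0<c_n\to0$.
- **(C2)** $|\mathcal A|=d$, and $|\rho(y,x_j|x_{\mathcal S})|\ge c_n$ whenever $j\in\mathcal A$, $j\notin\mathcal S$ and $|\mathcal S|\le d$.
- **(C3)** $d\ge2$, $L/\log n\to\infty$, and $B_n=O_P(c_n)$.

Let $\mathcal M_n$ be the set of positive definite $\Sigma$ satisfying (C2). For the given radial law and level, put
$$\mathrm{Err}_n=\sup_{\Sigma\in\mathcal M_n}P(\hat{\mathcal A}\neq\mathcal A).$$
Decreasing $c_n$ enlarges $\mathcal M_n$. A lower bound on $\mathrm{Err}_n$ proved under (C3) therefore extends to all smaller $c_n$.

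For comparison, Li, Liu and Lou (2017) place three conditions on $\Sigma$, which we quote with their labels.

- **(D1)** $\rho(y,x_j|x_{\mathcal S})\ne0$ for every $j\in\mathcal A$ and every $\mathcal S$ not containing $j$ (partial faithfulness).
- **(D4)** Every nonzero $\rho(y,x_j|x_{\mathcal S})$ with $|\mathcal S|\le d$ has absolute value at least $c_n$.
- **(D5)** All partial correlations among $y,x_1,\dots,x_p$, given at most $d$ predictors, are bounded away from $\pm1$.

Conditions (D1) and (D4) imply (C2), which concerns active predictors only. In this respect (C2) resembles the adjacency faithfulness of Ramsey, Spirtes and Zhang (2006).

**Theorem 1** (Sufficiency). *Assume (C1) and let $\alpha_n=p^{-a_n}$. Suppose that one of the following holds for some $\delta>0$.*

*(i) $m^2/v\to0$ in probability, $a_n\ge1+\delta$, and*
$$P\{(\sqrt{a_n}+\sqrt d)\sqrt{2vL}+dmL\le(1-\delta)c_n\}\to1.$$

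*(ii) $a_n\to\infty$, $a_nvL=o_P(c_n^2)$, and*
$$P\{\sqrt{2dvL}+dmL\le(1-\delta)c_n\}\to1.$$

*Then $\mathrm{Err}_n\to0$.*

Appendix A contains the proof. The term $\sqrt{2a_nvL}$ is the cost of deleting the inactive predictors, each of which needs only one test. The term $\sqrt{2dvL}$ is the cost of keeping the active predictors through up to about $p^d$ tests. The term $dmL$ is the effect of the observation with the largest radius. The next theorem shows that the resulting quantities $G_n$ and $H_n$ are both necessary, with their constants.

**Theorem 2** (Necessity). *Assume (C1) and (C3). Let $\delta\in(0,1)$, and let $\alpha_n\in(0,1/2]$ be arbitrary.*

*(i) If $d^3c_n^2\to0$, then $\mathrm{Err}_n\ge\frac14P\{c_n\le(1-\delta)B_n\}-o(1)$.*

*(ii) If $dc_n^2\to0$ and $P\{H_n<G_n,\ c_n\le(1-\delta)G_n\}\to1$, then $\mathrm{Err}_n\to1$.*

*These bounds are attained by matrices satisfying (D1) and (D4), and also (D5) when $d^3c_n^2\to0$.*

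This is proved in Appendix B. Where both theorems apply, they place the boundary between $\max(G_n,H_n)$ and $G_n+H_n$. They thus agree to first order whenever one term dominates.

The restriction $dc_n^2\to0$ is mild. Adding the active predictors to the regression one at a time shows that (C2) itself forces $dc_n^2\le\log\{\operatorname{var}(y)/\sigma^2\}$, where $\sigma^2$ is the error variance.

## 3. Examples

In this section $0<ER_1^2<\infty$. Let $X$ be a standardized coordinate of (2.1). Its law is the same for every coordinate and every $\Sigma$, and the kurtosis parameter is $\kappa=EX^4/3-1$. The letter $K$ denotes a constant not depending on $n$. Theorems 3 to 5 are proved in Appendix C.

### 3.1 Light-tailed distributions

**Theorem 3.** *Assume (C1) and one of the following:*

- *$E\exp(X^2/K)\le2$ and $dL=o(n/\log^2n)$;*
- *$E|X|^\nu\le K$ for some $\nu>4$, and $dL=o(n^{1-4/\nu})$.*

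*Let $\delta\in(0,1)$ and*
$$c_n^*=(1+\sqrt d)\sqrt{2(1+\kappa)L/n}.$$

*(i) If $c_n\ge(1+\delta)c_n^*$, then $\mathrm{Err}_n\to0$ for $\alpha_n=p^{-(1+\delta)}$.*

*(ii) Suppose also that $d\ge2$, $L/\log n\to\infty$ and $d^2L=o(n)$. If $c_n\le(1-\delta)c_n^*$, then $\mathrm{Err}_n\to1$ for every sequence $\alpha_n\in(0,1/2]$.*

Thus a level slightly below $1/p$ attains the boundary (1.1), although the algorithm may perform far more than $p$ tests. The levels used by Bühlmann, Kalisch and Maathuis (2010) and by Li, Liu and Lou (2017) depend on the unknown $c_n$.

As an illustration, take $d=3$. The threshold is $nc_n^2\approx14.9\log p$ for normal data. The mixture $0.9N(0,\Sigma)+0.1N(0,9\Sigma)$ simulated by Li, Liu and Lou has $1+\kappa=25/9$, so its threshold is $nc_n^2\approx41.5\log p$.

A level that depends on $c_n$ gives an exponential error bound, which we record for comparison with earlier work.

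**Theorem 4.** *Let $E\exp(X^2/K)\le2$, $p\ge2$, $d\geq1$ and $c_n\le1$. There are $k_0,C>0$, depending only on $K$, such that if $nc_n^2\ge CdL$ and $z_n=k_0\sqrt n\,c_n$, then*
$$\mathrm{Err}_n\le C\exp\{-\min(nc_n^2,\sqrt n)/C\}.$$

### 3.2 Heavy-tailed distributions

**Theorem 5.** *Assume (C1). Let $L=O(n^\xi)$, $d=O(n^b)$ and $c_n=n^{-\gamma}$, where $\xi,\gamma>0$ and $b\ge0$.*

*(i) Let $\nu>2$, and suppose that $E|X|^\nu\le K$ or that the distribution is multivariate $t_\nu$. If (1.2) holds, then $\mathrm{Err}_n\to0$ for $\alpha_n=p^{-\log n}$.*

*(ii) Let the distribution be multivariate $t_\nu$ with $2<\nu\le\infty$, where $\nu=\infty$ means normal. Suppose that $3b<2\gamma$ and*
$$\xi+b>\min\{1-2\gamma,\ 1-\gamma-2/\nu\}>0.$$
*Then there are sequences $p,d$ in the stated range such that $\liminf\mathrm{Err}_n>0$ for every sequence $\alpha_n\in(0,1/2]$. This remains true under (D1), (D4) and (D5).*

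For slowly decreasing $c_n$, the exponent $1/5$ therefore improves to $1$ under sub-Gaussian tails, and to $1-2/\nu$ under $\nu$ moments. Even the $t_3$ distribution, which has no finite kurtosis, permits every exponent below $1/3$.

Theorem 2 of Li, Liu and Lou (2017) is stated for $\xi+b<1/5$ and all $\gamma<1/2$, with no link between these exponents. Its proof applies a deviation bound for a fixed accuracy at an accuracy of order $c_n$, and a link is in fact needed. Theorem 4 covers the part of their range where $\xi+b+2\gamma<1$. In the part where $\xi+b+2\gamma>1$ we have $\gamma>2/5$, hence $3b<2\gamma$. Theorem 5(ii) then gives normal models that satisfy their conditions and on which the TPC with their level is inconsistent.

## 4. Conclusion

The selection boundary of the TPC is governed by the sum of the squared radial weights and by the largest radial weight. The first gives the exact threshold (1.1), and the second gives the tail exponent in (1.2).

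Our lower bounds concern the TPC, not all selection methods, and they require the sparsity conditions of Theorem 2. When $G_n$ and $H_n$ have the same order, we determine the boundary only within a factor of two.

## Appendix A: Proof of Theorem 1

In Appendices A and B we condition on the radii, on which the TPC depends only through $w=(w_i)$. We write $c,G,H,B$ for $c_n,G_n,H_n,B_n$. The letter $C$ denotes an absolute constant that may change from line to line, and "w.h.p." means with probability tending to one. Note that $B$ is within absolute constant factors of $\sqrt{dvL}+dmL$.

Identify each of $x_1,\dots,x_p,y$ with the corresponding column of $\Sigma^{1/2}$. Population residuals are then orthogonal projections in $\mathbb R^q$. By rotation invariance, any vectors with Gram matrix $\Sigma$ may be used instead. For $f,g\in\mathbb R^q$, put $f(i)=f^T\mathbf u_i$ and
$$D(f,g)=\sum_iw_if(i)g(i)-f^Tg,\qquad h(f)=n^{-1/2}\sum_i\sqrt{w_i}\,f(i).$$
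Up to a positive factor, the centered sample covariance is the bilinear form
$$\hat\Gamma(f,g)=f^Tg+D(f,g)-h(f)h(g).$$
For a subspace $F$, let $\Delta(F)$ be the supremum of $|D(f,f)|+|h(f)|$ over unit vectors $f\in F$.

**Lemma 1.** *Let the $\mathbf u_i$ be as in (2.1), or standard normal, and let $t>0$.*

*(a) For a unit vector $f$ and real $s$, $Ee^{sf(i)}\le e^{s^2/2}$.*

*(b) For orthonormal $f,g$, $P\{|D(f,g)|>\sqrt{2vt}+mt\}\le2e^{-t}$.*

*(c) If $\dim F=k$, then $P[\Delta(F)>C\{\sqrt{v(k+t)}+m(k+t)\}]\le4e^{-t}$.*

*Proof.* Let $\chi_i\geq0$ be independent of everything else, with $q\chi_i^2$ chi-squared on $q$ degrees of freedom. For spherical $\mathbf u_i$, the vector $\chi_i\mathbf u_i$ is standard normal, and $E\chi_i^2=1$. Hence the even moments of $f(i)$ are at most the normal ones. The odd moments vanish, and (a) follows.

Jensen's inequality in $\chi_i^2$ also bounds the moment generating functions of $f(i)g(i)$ and $f(i)^2-1$ by their normal counterparts, $(1-s^2)^{-1/2}$ and $e^{-s}(1-2s)^{-1/2}$. Therefore, whenever the denominators are positive,
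$$\log Ee^{sD(f,g)}\le\frac{s^2v}{2(1-m|s|)},\qquad \log Ee^{sD(f,f)}\le\frac{s^2v}{1-2m|s|}.$$
A variable whose log moment generating function is at most $s^2\sigma^2/\{2(1-a|s|)\}$ for $|s|<1/a$ exceeds $\sqrt{2\sigma^2t}+at$ in absolute value with probability at most $2e^{-t}$ (Boucheron, Lugosi and Massart, 2013, Section 2.4). This proves (b). Together with (a), it also gives $|D(f,f)|\le2\sqrt{vt}+2mt$ and $|h(f)|\le\sqrt{2t/n}$ outside probability $4e^{-t}$.

The unit sphere of $F$ has a $1/4$-net with at most $9^k$ points. The norm of a quadratic or linear form is at most twice its maximum absolute value on that net (Vershynin, 2018, Sections 4.2 and 4.4). A union bound proves (c). ∎

Apply (c) with $t=4dL$ and take a union bound over at most $p^{d+2}$ maximal subspaces. This shows that the following event holds w.h.p.:
$$\Omega=\{\Delta(F)\le CB\text{ for every }F\text{ spanned by }y\text{ and at most }d+2\text{ predictors}\}.$$

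The next lemma is algebraic and holds for arbitrary vectors $\mathbf u_i$.

**Lemma 2.** *Let $F$ contain $y$, $x_j$ and $x_{\mathcal S}$. Let $f,g$ be the normalized population residuals of $y,x_j$ on $x_{\mathcal S}$. Write $\rho=f^Tg$ and $\hat\rho=\hat\rho(y,x_j|x_{\mathcal S})$.*

*(a) If $\Delta(F)\le t\le1/8$, then the sample residual variances of $f$ and $g$ given $x_{\mathcal S}$ are $1+O(t)$, and*
$$|\hat\rho-\rho-D(f,g)|\le C(|\rho|t+t^2).$$

*(b) On the set of symmetric forms on $F$ within operator distance $1/4$ of the identity, $\hat\rho$ is a $C$-Lipschitz function of $\hat\Gamma$.*

*Proof.* Replacing $y,x_j$ by $f,g$ does not change $\hat\rho$. Let the subscript $0$ refer to an orthonormal basis of the span of $x_{\mathcal S}$. The sample partial covariance of $f$ and $g$ is
$$\hat\Gamma(f,g)-\hat\Gamma_{f0}\hat\Gamma_{00}^{-1}\hat\Gamma_{0g}.$$
Since $f,g$ are orthogonal to that span, $\hat\Gamma_{f0}$ and $\hat\Gamma_{0g}$ have norms at most $t+t^2$. The partial covariance is thus $\rho+D(f,g)+O(t^2)$. The same formula gives $1+O(t)$ for both variances, and (a) follows.

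On the convex set in (b), we have $\|\hat\Gamma_{00}^{-1}\|\le4/3$ and both residual variances are at least $3/4$. The formula for $\hat\rho$ therefore has a bounded derivative there. ∎

**Lemma 3.** *Let $\Lambda=(1+\hat\kappa)/(nv)$, and suppose that $p\to\infty$ and $m\to0$. Then $\Lambda$ and $1/\Lambda$ are $O_P(1)$. If also $m^2/v\to0$, then $\Lambda\to1$ in probability.*

*Proof.* Let $f=x_j/\|x_j\|$ and $\zeta_i=\sqrt{w_i}f(i)$. Define
$$\Lambda_j=\frac{\sum_i(\zeta_i-\bar\zeta)^4}{3v\hat\Gamma(f,f)^2},\qquad Y_j=\frac{\sum_i\zeta_i^4}{3v}.$$
Then $\Lambda$ is the average of the $\Lambda_j$, and the law of $(\Lambda_j,Y_j)$ does not depend on $j$. Each $Y_j$ is a convex combination of copies of $f(1)^4/3$, so $EY_j^2\le C$.

We have $\hat\Gamma(f,f)\to1$ in probability, and $n^{1/4}|\bar\zeta|=n^{-1/4}|h(f)|=o_P(v^{1/4})$. Minkowski's inequality gives $\Lambda_j-Y_j\to0$ in probability.

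On $\{\hat\Gamma(f,f)\ge1/2\}$ we have $\Lambda_j\le64Y_j$, which is uniformly integrable. The complement has probability $O(v^2)$, because $ED(f,f)^4+Eh(f)^4\le Cv^2$. Since $\Lambda_j\le1/(3v)$ always, it follows that $E|\Lambda_j-Y_j|\to0$. Hence $\Lambda=\bar Y+o_P(1)$, where $\bar Y=p^{-1}\sum_jY_j$.

Finally, $E\bar Y=q/(q+2)$ and $\operatorname{var}\bar Y\le\operatorname{var}Y_1\le Cm^2/v$. By convexity, $E\bar Y^{-1/8}\le3^{1/8}E|f(1)|^{-1/2}$. The last expectation is at most its finite normal counterpart, since $E\chi_1^{-1/2}\ge1$. These three bounds prove the lemma. ∎

Consequently, if $B\to0$ and $z_n\sqrt v\to0$, then
$$T_s=\{1+o_P(1)\}z_n\sqrt{\Lambda v}\quad\text{uniformly in }s\le d+1. \tag{A.1}$$

**Proof of Theorem 1.** The hypotheses on $w$ hold uniformly on sets whose probability tends to one. By choosing a nearly worst $w$ in these sets and a nearly worst $\Sigma\in\mathcal M_n$, we may treat both as deterministic sequences. Then $B=O(c)\to0$. In particular $dm\to0$ and $d/n\to0$. The proof has three steps.

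**Step 1. Active predictors.** Take $j\in\mathcal A$ and $|\mathcal S|\le d$. In Lemma 2, write $g=\rho f+\sqrt{1-\rho^2}\,g'$ with $f,g'$ orthonormal. On $\Omega$,
$$|\hat\rho|\ge|\rho|(1-CB)-|D(f,g')|-CB^2.$$
There are at most $d(ep/d)^d\le4p^d$ pairs $(j,\mathcal S)$. Lemma 1(b) with $t=dL+\sqrt L$ shows that w.h.p.
$$\min_{j\in\mathcal A,\,|\mathcal S|\le d}|\hat\rho(y,x_j|x_{\mathcal S})|\ge c-\sqrt{2dvL}-dmL-o(c). \tag{A.2}$$

**Step 2. Inactive predictors.** The threshold may be smaller than the remainder in Lemma 2, so we use an exact representation.

Let $F_0$ be the span of $x_{\mathcal A}$. Let $e$ and $g_k$, $k\notin\mathcal A$, be the normalized residuals of $y$ and $x_k$ on $F_0$. By the definition of $\mathcal A$, the vector $e$ is orthogonal to every predictor. Hence each $g_k$ is orthogonal to $F_1=\operatorname{span}(e,F_0)$.

Let $\hat f$ be the $\hat\Gamma$-orthogonal projection of $e$ onto $F_0$. For an orthonormal basis $(f_l)$ of $F_0$, we have $E\sum_lD(f_l,e)^2\le dv$ and $E\sum_lh(f_l)^2=d/n$. With $\Omega$, this gives $\|\hat f\|^2=O_P(dv)$.

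The sample partial covariance of $e$ and $g_k$ is
$$\hat\Gamma(e-\hat f,g_k)=\sum_i\phi_ig_k(i),\qquad \phi_i=w_i\{e(i)-\hat f(i)\}-\sqrt{w_i/n}\;h(e-\hat f).$$
Put $v_e=\sum_iw_i^2e(i)^2$. On $\Omega$, since $dm\to0$,
$$\|\phi\|\le\sqrt{v_e}+\sqrt{2m}\,\|\hat f\|+Cn^{-1/2}B(1+\|\hat f\|)=\sqrt{v_e}+o_P(\sqrt v).$$

The $\phi_i$ depend only on the projections of the $\mathbf u_i$ onto $F_1$. Given these, the remaining components are independent and uniform on spheres of radius at most $\sqrt q$ in dimension $p-d$. By Lemma 1(a), $\sum_i\phi_ig_k(i)$ is conditionally sub-Gaussian with variance proxy $\|\phi\|^2q/(p-d)$, and $q/(p-d)\to1$. A union bound over $k$, together with the variance statement of Lemma 2(a), gives
$$\max_{k\notin\mathcal A}|\hat\rho(y,x_k|x_{\mathcal A})|\le\sqrt{2L}\,\{\sqrt{v_e}+o_P(\sqrt v)\}. \tag{A.3}$$
Here $Ev_e=v$ and $\operatorname{var}v_e\le2m^2v$.

**Step 3. The output of the algorithm.** We have $z_n^2\sim2a_nL$.

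In case (i), $v_e/v\to1$ in probability, and (A.1) gives $T_s=\{1+o_P(1)\}\sqrt{2a_nvL}$. In case (ii), the bound (A.3) is $O_P(\sqrt{vL})$, while $T_d/\sqrt{vL}\to\infty$ in probability and $\max_{s\le d}T_s=o_P(c)$. In both cases, w.h.p. the left side of (A.2) exceeds $\max_{s\le d}T_s$, and the left side of (A.3) is at most $T_d$.

On this event no active predictor is deleted in steps $1,\dots,d+1$. If the algorithm stops at a step $k\le d$, its output contains $\mathcal A$ and has at most $d$ elements, so it equals $\mathcal A$. Otherwise, step $d+1$ tests every remaining inactive predictor given $x_{\mathcal A}$ and deletes it. The algorithm then stops with output $\mathcal A$. ∎

## Appendix B: Proof of Theorem 2

We use four matrices, specified as Gram matrices. Let $e_0,\dots,e_p$ be an orthonormal basis of $\mathbb R^q$.

The matrix $\Sigma_0$ is given by $x_j=e_j$ and $y=e_0+2c(e_1+\dots+e_d)$. If $dc^2\to0$, then eventually its active partial correlations lie in $[c,2c]$ and its inactive ones vanish. It satisfies (D1), (D4) and (D5).

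For the other three, fix $\eta\in(0,\delta/8)$, to be taken sufficiently small in terms of $\delta$ alone. Given $\lambda,\lambda'>0$ and $r\in\{d,d+1\}$, set
$$V=e_1/\eta,\qquad U=\frac{e_2+\dots+e_d}{\sqrt{d-1}},\qquad \tau^2=\frac r{1-\eta^2},$$
and define
$$y=V+\lambda U+\eta e_0,\quad x_1=\lambda'V-U,\quad x_j=e_j\ \ (2\le j\le d),\quad x_k=V+\tau e_k\ \ (k>d). \tag{B.1}$$
These vectors are linearly independent. Since $y=x_1/\lambda'+(\lambda+1/\lambda')U+\eta e_0$, the active set is $\{1,\dots,d\}$.

If $\mathcal S$ consists of $r$ inactive indices, the residual of $V$ on $x_{\mathcal S}$ is the unit vector
$$V_*=V-\tau^{-2}\sum_{k\in\mathcal S}x_k=\eta e_1-\sqrt{1-\eta^2}\,\bar e,\qquad \bar e=r^{-1/2}\sum_{k\in\mathcal S}e_k.$$
The residuals of $y$ and $x_1$ are $V_*+\lambda U+\eta e_0$ and $\lambda'V_*-U$. Their correlation is
$$\rho_*=\frac{\lambda'-\lambda}{\{(1+\lambda^2+\eta^2)(1+\lambda'^2)\}^{1/2}}.$$
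We choose $\lambda'=\lambda+O(c)$ to obtain the following values.

| Matrix | $\lambda$ | $r$ | $\rho_*$ lies in |
|---|---|---|---|
| $\Sigma_1$ | $1$ | $d$ | $[-c-c/n,\,-c]$ |
| $\Sigma_2$ | $\eta$ | $d$ | $[c,\,c+c/n]$ |
| $\Sigma_3$ | $\eta$ | $d+1$ | $[0,\,c/n]$ |

**Lemma 4.** *If $d^3c^2\to0$, then $\lambda'$ can be chosen so that $\Sigma_1,\Sigma_2,\Sigma_3$ eventually satisfy (D1), (D4) and (D5), and*
$$c^{-1}\min\{|\rho(y,x_k|x_{\mathcal S})|:k>d,\ k\notin\mathcal S,\ |\mathcal S|\le d,\ \mathcal S\ne\mathcal A\}\to\infty. \tag{B.2}$$
*If $d\to\infty$ and $dc^2\to0$, the same conclusions except (D5) hold for $\Sigma_2$, after $x_2,\dots,x_d$ are replaced by a suitable basis of their span.*

*Proof.* Implied constants in this proof may depend on $\eta$. Let $\mathcal S$ contain $s_0$ inactive indices, and let $J=\mathcal S\cap\{2,\dots,d\}$. The residuals of $V$ and $U$ on $x_{\mathcal S\setminus\{1\}}$ are orthogonal. Their squared lengths are $\sigma_V=(\eta^2+s_0/\tau^2)^{-1}$ and a number $\sigma_U=\sigma_U(J)\le1$.

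For $j\in\{2,\dots,d\}\setminus J$, let $g_j$ be the normalized residual of $x_j$ on $x_J$, and put $\pi_j=U^Tg_j$. Then $\pi_j^2=\sigma_U(J)-\sigma_U(J\cup\{j\})$. With $\omega=(1+\lambda\lambda')/(\lambda'^2\sigma_V+\sigma_U)$, the partial covariances with $y$ given $x_{\mathcal S}$ are as follows.

| | $x_1$ | $g_j$ | $x_k$, $k>d$ |
|---|---|---|---|
| $1\notin\mathcal S$ | $\lambda'\sigma_V-\lambda\sigma_U$ | $\lambda\pi_j$ | $\sigma_V$ |
| $1\in\mathcal S$ | not tested | $\omega\lambda'\sigma_V\pi_j$ | $\omega\sigma_V\sigma_U$ |

The second row follows from the first by projecting out the residual of $x_1$. If all $\pi_j\neq0$, then (D1) holds as soon as $\lambda'$ avoids the finitely many values $\lambda\sigma_U/\sigma_V$. We choose it so.

Now let $|\mathcal S|\le d$. Then $1\le\sigma_V\le\eta^{-2}$ and $\omega\asymp1$. Also $\|y\|$ and $\|x_1\|$ are $O(1)$, and $\|x_k\|=O(\sqrt d)$. The table gives
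$$|\rho(y,x_j|x_{\mathcal S})|\gtrsim|\pi_j|\quad(2\le j\le d),\qquad |\rho(y,x_k|x_{\mathcal S})|\gtrsim d^{-1/2}\begin{cases}1,&1\notin\mathcal S,\\ \sigma_U,&1\in\mathcal S.\end{cases} \tag{B.3}$$

In (B.1) we have $\pi_j^2=1/(d-1)$ and $\sigma_U=1-|J|/(d-1)$. The second bound in (B.3) is therefore at least of order $d^{-3/2}$ unless $\mathcal S=\mathcal A$, in which case the partial correlation is zero. This proves (B.2).

It remains to check (D4) for $x_1$. If $s_0=r$, then $r=d$ and the partial correlation is $\rho_*$, with $|\rho_*|\ge c$. If $s_0<r$, then $\sigma_V\ge1+\tau^{-2}$. The partial covariance is then at least $\lambda'\tau^{-2}-|\lambda'-\lambda|\gtrsim1/d$, which is of larger order than $c$. This proves (D4).

For (D5), consider $y,x_1,\dots,x_d$ together with at most $d+2$ of the vectors $x_k/\tau$. They have bounded lengths. The identities
$$V=(x_1+U)/\lambda',\qquad e_0=(y-V-\lambda U)/\eta,\qquad e_k=x_k/\tau-V/\tau$$
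express an orthonormal basis of their span through a matrix of bounded operator norm, because $(d+2)/\tau^2\le2$. Their Gram matrix thus has smallest eigenvalue bounded away from zero. This implies (D5), since $1-\rho^2$ is a ratio of two residual variances.

For the last assertion, choose an orthonormal basis $e'_1,\dots,e'_{d-1}$ of $\operatorname{span}(e_2,\dots,e_d)$ in which $U$ has last coordinate $2^{-1/2}$ and all other coordinates $(2d-4)^{-1/2}$. Put
$$x_j=\sum_{l=1}^{d-1}(tj)^{l-1}e'_l,\qquad 2\le j\le d.$$
Inverting a Vandermonde matrix shows that, for fixed $d$ and $t\downarrow0$, the span of any $s$ of these vectors contains $e'_l+O(t)$ for each $l\le s$. That span therefore converges to $\operatorname{span}(e'_1,\dots,e'_s)$.

Choose $t$ so small that $\pi_j^2\ge1/(4d)$ always, and $\sigma_U\ge1/3$ whenever $|J|<d-1$. Then (B.3) gives (B.2), and it gives (D4) for all predictors but $x_1$. For $x_1$, we have $\lambda'>\lambda$ and $\sigma_U\le1\le\sigma_V$, so
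$$\rho(y,x_1|x_{\mathcal S})=\frac{\lambda'-\lambda\sigma_U/\sigma_V}{[\{1+(\lambda^2\sigma_U+\eta^2)/\sigma_V\}(\lambda'^2+\sigma_U/\sigma_V)]^{1/2}}\ge\rho_*\ge c.\qquad∎$$

The next lemma finds nearly shifted normal vectors within a large normal sample. Its proof is classical rejection sampling.

**Lemma 5.** *Let $L/\log n\to\infty$ and $r\le n$. Let $Z_1,\dots,Z_N$ be iid $N(0,I_n)$ with $N\ge p/2$. Suppose that $\|\theta\|^2\le2(1-\eta)L$ and that a measurable set $\mathcal E$ satisfies*
$$P\{(Z_1+\theta,\dots,Z_r+\theta)\in\mathcal E\}\ge n^{-4}.$$
*Then w.h.p., uniformly in $\theta$ and $\mathcal E$, some $r$ distinct $Z_k$ form a tuple in $\mathcal E$.*

*Proof.* Let $\ell(z)=\exp(\theta^Tz-\|\theta\|^2/2)$ and $Q=p^{1-\eta/2}$. Under $N(\theta,I_n)$, the variable $\log\ell$ is normal with mean at most $(1-\eta)L$ and variance at most $2L$. Hence $\ell>Q$ has probability at most $p^{-\eta^2/16}$.

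Accept each $Z_k$ independently with probability $\min\{\ell(Z_k)/Q,1\}$. The overall acceptance probability is $\{1-o(1)\}/Q$, so w.h.p. at least $p^{\eta/2}/4$ vectors are accepted. Given their indices, the accepted vectors are iid, with a law within total variation distance $p^{-\eta^2/16}$ of $N(\theta,I_n)$.

Split them into disjoint $r$-tuples. Each tuple lies in $\mathcal E$, independently, with probability at least $n^{-4}-np^{-\eta^2/16}\ge n^{-4}/2$. Since $p^{\eta/2}/n^5\to\infty$, w.h.p. one of them does. ∎

**Proof of Theorem 2.** Fix $M$, and consider deterministic weights with
$$c/(1-\delta)\le B\le Mc. \tag{B.4}$$
We show that every subsequence has a further subsequence along which, for one of the four matrices, $x_1$ is deleted w.h.p. The proof has four steps.

**Step 1. Large thresholds, and survival of inactive predictors.** On $\Omega$, Lemma 2 gives $|\hat\rho-\rho|\le CB$ for all tests with $|\mathcal S|\le d$.

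If $z_n\sqrt v/c\to\infty$, then $T_0/c\to\infty$ in probability by Lemma 3. Under $\Sigma_0$ we have $|\hat\rho(y,x_1)|\le2c+CB$, so $x_1$ is deleted at the first step w.h.p.

We may therefore assume $z_n\sqrt v=O(c)$, and use one of $\Sigma_1,\Sigma_2,\Sigma_3$. By (A.1) and (B.2), w.h.p. every inactive predictor passes every test with $|\mathcal S|\le d$ and $\mathcal S\neq\mathcal A$. In particular, all $p-d$ inactive predictors belong to $\hat{\mathcal A}^{[d]}$, and step $d+1$ is performed.

**Step 2. Reduction to a shifted normal sample.** Replace $\mathbf u_i$ by the normal vector $\chi_i\mathbf u_i$ from the proof of Lemma 1. By Chebyshev's inequality, $\max_i|\chi_i^2-1|\le n^{-2}$ outside probability $2n^5/q\to0$. On each subspace appearing in $\Omega$, this replacement changes $\hat\Gamma$ by $O(n^{-2})$. By Lemma 2(b), all sample partial correlations with $|\mathcal S|\le d+1$ change by $O(n^{-2})$.

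From now on $f(i)$, $D$, $h$ and $\hat\Gamma$ refer to the normal sample, while $\hat\rho$ and $T_s$ refer to the original one. The columns $Z_k=(e_k(i))_{i\le n}$, $0\le k\le p$, are iid $N(0,I_n)$.

Let $\mathcal S_0=\{d+1,\dots,d+r\}$, let $\bar e$ correspond to $\mathcal S_0$, and let $F=\operatorname{span}(e_0,\dots,e_{d+r})$. Add a vector $\theta\in\mathbb R^n$ to each $Z_k$ with $k\in\mathcal S_0$. This adds $\sqrt r\,\theta_i\bar e$ to the $i$th normal vector. With $\ell_\theta(f)=\sum_iw_i\theta_if(i)$, the form $D$ becomes
$$D_\theta(f,g)=D(f,g)+\sqrt r\{(f^T\bar e)\ell_\theta(g)+(g^T\bar e)\ell_\theta(f)\}+r(f^T\bar e)(g^T\bar e)\sum_iw_i\theta_i^2. \tag{B.5}$$
The functional $h$ changes by at most $\sqrt{r/n}\,\|\theta\|$ in norm.

Lemma 1(c) gives $\Delta(F)\le CB$ w.h.p. Applied with the weights $w_i^2/v$, it also gives, w.h.p.,
$$\sum_iw_i^2f(i)^2\le C(v+m^2dL)\quad\text{for all unit }f\in F.$$
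By the Cauchy–Schwarz inequality, $\sqrt r\,|\ell_\theta(f)|\le CB\|\theta\|/\sqrt L$. Also $\sum_iw_i\theta_i^2\le m\|\theta\|^2$. Hence w.h.p., throughout the ball $\|\theta\|^2\le2L$, the shifted sample has $\Delta(F)\le CB$, and its form $\hat\Gamma$ on $F$ is $C$-Lipschitz in $\theta$.

In the shifted sample, let $\varrho(\theta)$ be the partial correlation of $y$ and $x_1$ given $x_{\mathcal S_0}$. For $k\in\mathcal S_0$, let $\varrho_k(\theta)$ be that of $y$ and $x_k$ given $x_{\mathcal A}$. By Lemma 2, w.h.p. these are $C$-Lipschitz on the ball, and uniformly there
$$\varrho(\theta)=\rho_*+D_\theta(f_*,g_*)+O(B^2),\qquad \varrho_k(\theta)=D(e_0,e_k)+\ell_\theta(e_0)+O(B^2). \tag{B.6}$$
Here $f_*,g_*$ are the normalizations of $V_*+\lambda U+\eta e_0$ and $\lambda'V_*-U$. We will also use that $D(f,g)=O_P(\sqrt v)=o_P(B)$ for deterministic unit vectors $f,g$.

*Claim.* Let $I$ be a line segment in $\{\|\theta\|^2\le2(1-\eta)L\}$ determined by $Z_0,\dots,Z_d$, and let $t_n,t_n'$ be deterministic. Suppose that w.h.p. $\min_I|\varrho|\le t_n$. Then w.h.p. some set $\mathcal S$ of $r$ inactive indices satisfies
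$$|\hat\rho(y,x_1|x_{\mathcal S})|\le t_n+1/n.$$
If in addition w.h.p. $\min_{k\in\mathcal S_0}\min_I\varrho_k\ge t_n'$, then $\mathcal S$ can be chosen so that also $\hat\rho(y,x_k|x_{\mathcal A})\ge t_n'-1/n$ for all $k\in\mathcal S$.

To prove the claim, note that $L=o(n)$, so $I$ has a grid of mesh $n^{-2}$ with at most $n^3$ points. W.h.p. some grid point satisfies the assumed inequalities up to $O(n^{-2})$. Hence, w.h.p. in $Z_0,\dots,Z_d$, this has conditional probability at least $1/2$. One fixed grid point then has conditional probability at least $1/(2n^3)\geq n^{-4}$.

Apply Lemma 5 conditionally to the columns $Z_k$, $k>d$. The model is symmetric in the inactive indices, so the resulting tuple gives a set $\mathcal S$ with the required properties in the normal sample. Returning to the original sample costs another $O(n^{-2})$. This proves the claim.

**Step 3. Choice of the segment.** Passing to a subsequence, we may assume that one of three cases holds throughout.

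*Case 1: $H\ge G$.* Use $\Sigma_1$. Then $f_*$ and $g_*$ are within $C\eta$ of $(U-\bar e)/\sqrt2$ and $-(U+\bar e)/\sqrt2$. Therefore
$$|D_\theta(f_*,g_*)-\tfrac12\{D_\theta(\bar e,\bar e)-D(U,U)\}|\le C\eta B.$$
Choose $i_*$ with $w_{i_*}=m$. Let $\theta^*$ have coordinate $i_*$ equal to $\sqrt{2(1-\eta)L}$ and all other coordinates zero. Let $I$ join $0$ to $\theta^*$. By (B.5),
$$\tfrac12D_{\theta^*}(\bar e,\bar e)=(1-\eta)H+O_P(\sqrt v+m\sqrt{dL})=(1-\eta)B+o_P(B).$$
By (B.4) and (B.6), $\varrho(\theta^*)\ge(\delta-C\eta)B-o_P(B)$, which is positive w.h.p. for small $\eta$. On the other hand, $\varrho(0)=-c+o_P(c)$ is negative w.h.p. By continuity, the claim applies with $t_n=0$.

Since $1+\hat\kappa\ge1/3$ and $z_n\ge\Phi^{-1}(3/4)$, we have $T_d>1/n$ for large $n$. By Step 1, $x_1$ is deleted no later than step $d+1$.

*Preparation for Cases 2 and 3.* Suppose $H<G$. Then $B=G$ and $m^2/v\le8/(dL)\to0$. Thus $T_s=\{1+o_P(1)\}z_n\sqrt v$ by (A.1).

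Let $\mathbf a$ and $\mathbf b$ be the unit vectors in $\mathbb R^n$ along $(w_iU(i))_i$ and $(w_ie_0(i))_i$. By Chebyshev's inequality, both of the latter have length $\{1+o_P(1)\}\sqrt v$, and $\mathbf a^T\mathbf b=o_P(1)$.

Under $\Sigma_2$ and $\Sigma_3$, the vectors $f_*,g_*$ are within $C\eta$ of $-\bar e,-U$. Hence (B.5) and (B.6) give, w.h.p. and uniformly on the ball,
$$|\varrho(\theta)-\rho_*-\sqrt{rv}\,\theta^T\mathbf a|\le C\eta B. \tag{B.7}$$
Note also that $\sqrt{2vL}\le B/2\le\sqrt{2dvL}$.

*Case 2: $H<G$ and $z_n\sqrt v\ge\sqrt{2vL}-\delta B/2$.* Use $\Sigma_2$, and let $I$ have endpoints $\pm\sqrt{2(1-\eta)L}\,\mathbf a$. For small $\eta$, (B.7) shows that $\varrho>0$ at the positive endpoint. At the negative endpoint, (B.4) and (B.7) give
$$\varrho\le c-\sqrt{2dvL}+C\eta B\le\sqrt{2vL}-\tfrac34\delta B\le(1-\tfrac\delta4)(\sqrt{2vL}-\tfrac12\delta B)\le(1-\tfrac\delta4)z_n\sqrt v.$$
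By continuity, the claim applies with $t_n=(1-\delta/4)z_n\sqrt v$. Since $z_n\sqrt v\ge\Phi^{-1}(3/4)/\sqrt n$, w.h.p. $t_n+1/n<T_d$. Again $x_1$ is deleted no later than step $d+1$.

*Case 3: $H<G$ and $z_n\sqrt v<\sqrt{2vL}-\delta B/2$.* Use $\Sigma_3$ and
$$I=\{\sqrt{2L}\,[(1-\delta/4)\mathbf b+t\mathbf a]:|t|\le\delta/8\}.$$
This segment lies in the required ball because $\eta<\delta/8$. By (B.7), w.h.p. $\varrho\ge\delta B/16-C\eta B$ at one endpoint and $\varrho\le-\delta B/16+C\eta B$ at the other. For small $\eta$ we may therefore take $t_n=0$.

Next, $\max_{k\in\mathcal S_0}|D(e_0,e_k)|=O_P(\sqrt{rv})=o_P(B)$. By (B.6), uniformly on $I$ and in $k\in\mathcal S_0$,
$$\varrho_k=(1-\delta/4)\sqrt{2vL}+o_P(B).$$
We may therefore take $t_n'=\sqrt{2vL}-\delta B/4$, and w.h.p. $t_n'-1/n>T_d$.

The claim yields a set $\mathcal S$ of $d+1$ inactive predictors that pass their tests given $x_{\mathcal A}$. By Step 1 they pass all their other tests through step $d+1$, so $\mathcal S\subseteq\hat{\mathcal A}^{[d+1]}$. If $x_1$ has also survived, then $|\hat{\mathcal A}^{[d+1]}|\ge d+2$, and step $d+2$ is performed. That step deletes $x_1$, because $|\hat\rho(y,x_1|x_{\mathcal S})|\le1/n<T_{d+1}$.

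**Step 4. Averaging over the radii.** The four matrices depend neither on $w$ nor on $M$. Under the assumptions of (i), we have shown that the largest of their conditional error probabilities tends to one, uniformly over weights satisfying (B.4). Hence
$$4\,\mathrm{Err}_n\ge P\{c/(1-\delta)\le B\le Mc\}-o(1).$$
Since $B=O_P(c)$, letting $M\to\infty$ proves (i).

For (ii), restrict to weights satisfying (B.4) and $H<G$. Then $z_n\sqrt v/c\asymp z_n/\sqrt{dL}$, and the inequality defining Case 2 is
$$z_n\ge\sqrt{2L}\{1-\delta(1+\sqrt d)/2\}.$$
Neither criterion involves $w$. Along a subsequence, a single matrix therefore works for all these weights.

If $d$ is bounded along the subsequence, then $d^3c^2\to0$ and the first part of Lemma 4 applies. If $d\to\infty$, Case 3 cannot occur, so only $\Sigma_0$ and $\Sigma_2$ are needed. We then use the second part of Lemma 4 whenever the first is unavailable. Letting $M\to\infty$ gives $\mathrm{Err}_n\to1$. ∎

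## Appendix C: Proof of Theorems 3, 4 and 5

We no longer condition on the radii, and constants may depend on $K$ and $\nu$. Let $W_i=R_i^2/ER_i^2$. For any unit vector $f$, the variable $\sqrt{W_i}f(i)$ has the law of $X$. Jensen's inequality gives
$$EW_1^{\nu/2}\le E|X|^\nu,\qquad Ee^{W_1/K}\le Ee^{X^2/K}.$$

Suppose $E|X|^\nu\le K$ with $\nu>2$. Then $n^{-1}\sum_iW_i\to1$ in probability, by the weak law for uniformly integrable arrays. Moreover,
$$m=O_P(n^{2/\nu-1}),\qquad v=O_P(n^{-1}+n^{4/\nu-2}). \tag{C.1}$$
These follow from Markov's inequality, using $\max_iW_i\le(\sum_iW_i^{\nu/2})^{2/\nu}$ and, for $\nu<4$, $\sum_iW_i^2\le(\sum_iW_i^{\nu/2})^{4/\nu}$.

**Proof of Theorem 3.** Under either tail condition, $W_1^2$ is uniformly integrable, and $1+\kappa=EW_1^2\,q/(q+2)$. Hence $nv/(1+\kappa)\to1$ and $G_n/c_n^*\to1$ in probability.

Under the two conditions, $nm$ is $O_P(\log n)$ and $O_P(n^{2/\nu})$, respectively. Therefore $H_n/G_n=O_P(nm\sqrt{dL/n})\to0$ in probability. This also gives $m^2/v\to0$.

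Part (i) follows from Theorem 1(i), because $\sqrt{1+\delta}+\sqrt d\le\sqrt{1+\delta}\,(1+\sqrt d)$. For (ii), we may increase $c_n$ to $(1-\delta)c_n^*$, which can only decrease $\mathrm{Err}_n$. Then (C1) and (C3) hold, and $dc_n^2=O(d^2L/n)\to0$. Theorem 2(ii) applies with $\delta/2$. ∎

**Proof of Theorem 4.** Let $X_1,\dots,X_n$ be iid copies of $X$. Bernstein's inequality (Vershynin, 2018, Section 2.8) gives
$$P\Big\{\Big|n^{-1}\sum_iX_i^2-1\Big|+|\bar X|>t\Big\}\le4e^{-nt^2/C},\qquad 0<t\le1.$$
Combine this with the net argument of Lemma 1, a union bound over subspaces, and Lemma 2(b). For $t$ below a small constant, $|\hat\rho-\rho|\le Ct$ holds for all tests with $|\mathcal S|\le d$, outside probability $4\exp(CdL-nt^2/C)$.

To bound $\hat\kappa$, let $\tilde X_i=X_i^4\,1(X_i^2\le\sqrt n)$. Since $\tilde X_i/\sqrt n\le X_i^2$, and $e^a\le1+ae^a$ for $a\geq0$,
$$E\exp\{\tilde X_i/(2K\sqrt n)\}\le1+C/\sqrt n.$$
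Also $P(\max_iX_i^2>\sqrt n)\le2ne^{-\sqrt n/K}$. By Markov's inequality, $n^{-1}\sum_iX_i^4$ is bounded by a constant outside probability $Ce^{-\sqrt n/C}$. The sample variance is at least $1/2$ outside probability $Ce^{-n/C}$.

Each ratio averaged in (2.4) is therefore at most a constant $C_1$ outside probability $Ce^{-\sqrt n/C}$. It always lies in $[1/3,n/3]$. Markov's inequality for the average excess over $C_1$ gives $1/3\le1+\hat\kappa\le C_1+1$, outside probability $Cne^{-\sqrt n/C}$. The factor $n$ can be absorbed into the constants.

The assumption $nc_n^2\ge CdL$ gives $d+1\le n/2$. For small $k_0$, it follows that $k_0c_n/2\le T_s\le c_n/2$ for all $s\le d$. Choose $t$ proportional to $c_n$ so that $|\hat\rho-\rho|\le k_0c_n/4$. The last paragraph of the proof of Theorem 1 then gives $\hat{\mathcal A}=\mathcal A$. Adding the exceptional probabilities completes the proof. ∎

**Proof of Theorem 5.** Under (1.2), the bounds (C.1) give
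$$dmL=o_P(c_n),\qquad (d+\log n)vL=o_P(c_n^2).$$
Theorem 1(ii) with $a_n=\log n$ proves (i) under the moment condition. The $t_\nu$ distribution has all moments of order below $\nu$, and (1.2) is a strict inequality, so it is covered too.

For (ii), put
$$\psi=\max\{(\xi+b-1)/2,\ \xi+b-1+2/\nu\}.$$
By assumption $\psi>-\gamma$, whereas $\psi<-\gamma$ at $\xi=b=0$. Since $3b<2\gamma$, we can decrease $\xi$ and $b$ by a common positive factor so that $-\gamma<\psi<-3b/2$. Take $p=\lfloor\exp(n^\xi)\rfloor$ and $d=\lfloor2n^b\rfloor$.

For the $t_\nu$ distribution, $R_i^2$ is $\chi_i^2$ times an independent variable with tail probability of order $t^{-\nu/2}$. For the normal distribution, $R_i^2=\chi_i^2$. In both cases $\max_i|\chi_i^2-1|\to0$ in probability. Thus $m/n^{2/\nu-1}$ is bounded away from zero and infinity in probability.

If $\nu>4$, the same holds for $nv$. If $\nu\le4$, then (C.1), applied with moment order just below $\nu$, gives $G_n=o_P(H_n)$. In either case $B_n/n^\psi$ is bounded away from zero and infinity in probability.

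Choose a constant $k_1>0$ so small that $c_n'=k_1n^\psi$ satisfies $P(c_n'\le B_n/2)\ge1/2$ for large $n$. Conditions (C1) and (C3) hold for $c_n'$, and $d^3c_n'^2\to0$. Theorem 2(i) gives a worst-case error of at least $1/8-o(1)$, over matrices satisfying (D1), (D5), and (D4) with $c_n'$. Since $c_n'\ge c_n$ eventually, these matrices also satisfy (D4) with $c_n$. ∎
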